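\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Non-Monotone Variational Inequalities with Gaussian Coupling:\\ Uniqueness from Pointwise Nonsingularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse mapping conditions for non-monotone Variational Inequalities (VIs) require a Jacobian to be nonsingular throughout a region. We show that, for Gaussian mappings, it suffices to test one point at a time. We consider a VI in $\R^m$ with a nonexpansive solution map, perturbed by a smooth Gaussian mapping that has bounded moments, sublinear growth, and a nondegenerate constant term. Suppose that at each fixed point, conditioned on that point being a zero of the normal mapping, the Jacobian has a positive determinant and an explicit distance from singularity with probability at least $1-p\ge 3/4$. Then the VI has exactly one solution with probability at least $1-2p$, in every dimension. We derive weak coupling conditions in which the row sums of Gershgorin's theorem are replaced by row and column sums of variances. They apply to every network in which no single coupling has variance above $c/\log^3m$, and they cover two models. The first has independent nonlinear couplings of constant variance, and there our threshold is sharp for the expected number of solutions. The second has independent linear couplings between players with bounded scalar actions. When the normal mapping is smooth, the extra-gradient method applied to it with continuation finds the solution, although a Minty solution need not exist.
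\end{abstract}

\section{Introduction}

Equilibria of games with continuous actions are solutions of Variational Inequalities (VIs) \cite{FP}. The standard guarantees that an equilibrium is unique and can be computed rest on monotonicity or on $P$-function properties of the game mapping; see \cite{PO} for network games. Arefizadeh and Nedi\'c \cite{AN1} approached non-monotone VIs through inverse mapping theory. They assume that a Jacobian is nonsingular at every point that is not a solution, verify this by a weak coupling condition based on Gershgorin's theorem, and analyze the extra-gradient method \cite{Kor} when a Minty solution exists. The approach was extended to degree theory and normal mappings in \cite{AN2,AN3}. A polynomial-time algorithm under the Minty condition was given in \cite{AFSZ}.

This leaves the question of how weak the coupling really has to be. Consider $m$ players whose costs have unit curvature in their own actions. Let them interact along a $d$-regular network through independent centered Gaussian weights of variance $\sigma^2/d$. For large $d$, the usual conditions give the following ranges:
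\begin{itemize}
\item[a)] Diagonal dominance requires $\sigma=O(d^{-1/2})$.
\item[b)] A coupling matrix of norm less than one requires $\sigma\le1/2$ on the complete network.
\item[c)] Monotonicity requires $\sigma\le1/\sqrt2$ on the complete network; see \cite{CMN,Akj}.
\end{itemize}
In contrast, May's argument \cite{May} examines the Jacobian at a single point and suggests the range $\sigma<1$. The difficulty is that a solution is not a point fixed in advance. It depends on the random data, and it could lie where the Jacobian is exceptional.

For symmetric models, this difficulty can be overcome by evaluating the Kac--Rice formula for the expected number of solutions. Fyodorov and Khoruzhenko \cite{FK} did so for isotropic Gaussian fields on $\R^m$, and found a transition from one solution to exponentially many. Analogous triviality results hold for spherical spin glasses with one or finitely many species \cite{BCNS,HS}. The recent papers \cite{LLR,RNN} count equilibria in further mean-field models. Asymptotics for expected determinants without invariance were obtained in \cite{BBM}, but they are accurate up to a factor $e^{o(m)}$ and do not distinguish one solution from many. To our knowledge, these methods have not given uniqueness beyond monotonicity for general networks or general constraint sets.

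Our approach does not evaluate the Kac--Rice integral. It gives three results, all for Gaussian couplings with a nondegenerate constant term (Assumptions~\ref{as:T} and~\ref{as:f}). The first, Theorem~\ref{th:main}, replaces nonsingularity everywhere by nonsingularity with high conditional probability at each fixed point. It needs no symmetry, no independence between components, and no union bound over points. The second result is a weak coupling condition on sums of variances, which in the example above reads $\sigma<1$ and $d\ge C\log^3m$, for every network. We prove it for independent nonlinear couplings of constant variance over any closed convex set (Theorem~\ref{th:nonlinear}), and for independent linear couplings over bounded boxes (Theorem~\ref{th:linear}). The third result, Theorem~\ref{th:alg}, shows that an extra-gradient method with continuation computes the solution in both models when the normal mapping is smooth.

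Several tools are borrowed. Comparing a Kac--Rice count with a signed count is the idea behind the Euler characteristic heuristic \cite{TTA}. Truncated logarithms of determinants are used in \cite{BBM}. The coupling of diffusions in Lemma~\ref{le:det} is a known way to bound $L^\infty$ transport distances \cite{KMP}. Our random matrix estimate rests on \cite{BBvH} and on the splitting into creation and annihilation operators used in \cite{HP}. The new observation is that weighting a Gaussian matrix by its truncated determinant moves it only slightly in operator norm. Together with the degree, this bounds the number of solutions.

Section~\ref{sec:notions} sets up the model. Section~\ref{sec:main} contains the uniqueness theorems and their consequence for games. Section~\ref{sec:alg} treats the extra-gradient method, and Section~\ref{sec:concl} states what remains open.

\section{Notions and Terminology}\label{sec:notions}

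Throughout, $m\ge3$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The singular values of a matrix $J$ are $s_i(J)$, and the least one is $s_{\min}(J)$. We use $\langle B,G\rangle=\tr(B^TG)$, and $\odot$ denotes the entrywise product. The density of $\mathcal N(0,\tau^2I)$ is $\gamma_\tau$, and $\gamma=\gamma_1$.

\begin{definition}[Solutions and Minty Solutions \cite{FP,AN1}]
A point $x^*\in K$ is a solution of VI$(K,F)$ if $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. It is a Minty solution if $\langle F(x),x-x^*\rangle\ge0$ for all $x\in K$. The set of solutions is ${\rm SOL}(K,F)$.
\end{definition}

We study mappings $F=\varphi+f$, where $\varphi$ is deterministic and $f$ is the random coupling.

\begin{assumption}\label{as:T}
The set $K\subseteq\R^m$ is nonempty, closed, and convex. For each $u\in\R^m$, the problem VI$(K,\varphi-u)$ has exactly one solution $T(u)$, and the mapping $T$ is nonexpansive.
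\end{assumption}

This holds if $\varphi$ is continuous and strongly monotone with constant $1$ \cite[Theorem~2.3.3]{FP}. By Hadamard's global inverse theorem, it also holds if $K=\R^m$ and $\varphi$ is continuously differentiable with $s_{\min}(\nabla\varphi)\ge1$. Thus $\varphi$ itself need not be monotone.

\begin{assumption}\label{as:f}
We have $f=f_0+\xi$, where $f_0:\R^m\to\R^m$ is a Gaussian random mapping with continuously differentiable sample paths, and $\xi\sim\mathcal N(0,\tau^2I)$ is independent of $f_0$, with $\tau>0$. The function $\E(\|f(x)\|^2+\|\nabla f(x)\|^2)$ is bounded on $K$. Almost surely, $\|f(x)\|=o(\|x\|)$ as $\|x\|\to\infty$ in $K$.
\end{assumption}

The last two requirements hold automatically if $K$ is bounded or $f_0$ is stationary. The number $\tau$ may be arbitrarily small.

\begin{definition}[Normal Mapping and Conditional Jacobian]
The normal mapping is
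\[N(u)=u+f(T(u)),\qquad u\in\R^m.\]
If $T$ is differentiable at $u$, the conditional Jacobian $J_u$ is a Gaussian matrix with the law of $\nabla N(u)$ given $N(u)=0$.
\end{definition}

By Rademacher's theorem, $J_u$ is defined for almost every $u$. When $\varphi$ is the identity, $T$ is the projection on $K$, and $N$ is Robinson's normal mapping of $F$ \cite{Rob}. The next lemma collects standard facts. Part (c) is a Kac--Rice formula \cite{AW}.

\begin{lemma}\label{le:count}
Let Assumptions~\ref{as:T} and~\ref{as:f} hold.
\begin{itemize}
\item[(a)] The mapping $T$ is a bijection from the zeros of $N$ onto ${\rm SOL}(K,F)$.
\item[(b)] Almost surely, $N$ has finitely many zeros, it has a nonsingular Jacobian at each of them, and the signs of these Jacobian determinants add up to $1$.
\item[(c)] Let $\pi(u)$ be the density of $N(u)$ at $0$. For each Borel set $\mathcal B$ of matrices, the expected number of zeros with $\nabla N\in\mathcal B$ is finite and equals
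\begin{equation}\label{eq:KR}
\int\E\big[\gamma_\tau\big(u+f_0(T(u))\big)\,|\det\nabla N(u)|;\ \nabla N(u)\in\mathcal B\big]\,du
=\int\pi(u)\,\E\big[|\det J_u|;\ J_u\in\mathcal B\big]\,du.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) A point $x$ is a solution if and only if $x=T(-f(x))$. Hence $x\mapsto-f(x)$ is the inverse bijection.

(b) Fix $f_0$. The mapping $N_0=N-\xi$ is locally Lipschitz. Let $\mathcal Z$ be the set where $T$ is not differentiable or $\det\nabla N_0=0$. By the area formula \cite{EG}, $N_0(\mathcal Z)$ has measure zero, so almost surely it does not contain $-\xi$. In that case each zero of $N$ is isolated, and its index is the sign of the determinant. We also have $\|f(T(u))\|<\|u\|$ for all large $u$. Hence the zero set is compact, and $N$ has degree $1$ on large balls.

(c) Apply the area formula to $N_0$, integrate over $\xi$, and then over $f_0$. This gives the left side of \eqref{eq:KR}, and Bayes' formula gives the right side. The vector $N(u)$ has mean $u+O(1)$, and its covariance lies between $\tau^2I$ and a fixed multiple of $I$. Thus $\pi(u)$ decays at a Gaussian rate, while $J_u$ has bounded covariance and mean $O(1+\|u\|)$. The integral is therefore finite.
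\end{proof}

\begin{definition}[Margin]
A margin is a function $\beta$ on real $m\times m$ matrices such that $|\beta(J)-\beta(J')|\le\|J-J'\|$, and such that $\beta(J)>0$ implies $\det J>0$.
\end{definition}

Every margin satisfies $\beta\le s_{\min}$, since there is a singular matrix at distance $s_{\min}(J)$ from $J$. The basic example is ${\rm sign}(\det J)\,s_{\min}(J)$. We also use the \emph{stability margin}
\[\mu(J)=\inf\{s_{\min}(J+(z-1)I)\mid z\in\mathbb C,\ |z|\ge1\}.\]
It is a margin because, if $\mu(J)>0$, then $\det(J+tI)$ does not vanish for any $t\ge0$.

\begin{definition}[Noise Level]
For a Gaussian matrix $J$ with centered part $B=J-\E J$, define $w(J)\ge0$ by
\[w(J)^2=\max_{\|G\|\le1}\big\|\E[\langle B,G\rangle B]\big\|,\]
where the maximum is over real matrices.
\end{definition}

For example, if the entries are independent with variance $\sigma^2/m$, then $w(J)=\sigma/\sqrt m$, whereas $\|B\|$ is close to $2\sigma$.

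\section{Main Results}\label{sec:main}

In \eqref{eq:KR}, the law of the Jacobian is weighted by its determinant. On a network with many clusters, this weight fluctuates by exponentially large factors, so it is not clear that rare events remain rare. We show that they do by passing to the truncated determinant
\[D_a(J)=\prod_{i=1}^m\max\{s_i(J),a\},\qquad a>0.\]
We have $|\det J|\le D_a(J)$, and $D_a(J)=\det J$ whenever $\beta(J)\ge a$ for some margin $\beta$. Mirsky's inequality $\sum_i|s_i(J)-s_i(J')|\le\|J-J'\|_*$ gives
\begin{equation}\label{eq:nuc}
|\log D_a(J)-\log D_a(J')|\le\|J-J'\|_*/a.
\end{equation}

\begin{lemma}[Weighting by the Determinant]\label{le:det}
For every Gaussian matrix $J$, every margin $\beta$, and every $a>0$,
\[\E[D_a(J);\ \beta(J)<a]\ \le\ \Prob\big(\beta(J)\le a+w(J)^2/a\big)\ \E D_a(J).\]
\end{lemma}

\begin{proof}
Write $J=J(g)=A_0+\sum_kg_kA_k$ with a standard Gaussian vector $g$, and let $w=w(J)$. Then $\|\sum_k\langle A_k,G\rangle A_k\|\le w^2\|G\|$ for all $G$.

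Let $H$ be a mollification of $\log D_a$ on the space of matrices. Its gradient is Lipschitz continuous. Since the operator norm is dual to the nuclear norm, \eqref{eq:nuc} gives $\|\nabla H\|\le1/a$. Let $\nu$ be the probability measure with density proportional to $e^{H(J(g))}\gamma(g)$. Consider two diffusions driven by the same Brownian motion $W$:
\begin{align*}
dg_k&=\big(-g_k+\langle A_k,\nabla H(J(g))\rangle\big)\,dt+\sqrt2\,dW_k,\\
dg'_k&=-g'_k\,dt+\sqrt2\,dW_k.
\end{align*}
Their invariant laws are $\nu$ and $\gamma$, and we start them from these laws. The matrix $Y(t)=J(g(t))-J(g'(t))$ satisfies
\[\dot Y=-Y+\sum_k\langle A_k,\nabla H(J(g))\rangle A_k.\]
Hence $\|Y(t)\|\le e^{-t}\|Y(0)\|+w^2/a$. For each $\delta>0$, the Lipschitz property of $\beta$ now yields
\[\nu\big(\beta(J(g))<a\big)\le\Prob\big(\beta(J)\le a+w^2/a+\delta\big)+\Prob\big(e^{-t}\|Y(0)\|>\delta\big).\]
Let $t\to\infty$ and then $\delta\to0$. Finally, let $H$ converge uniformly to $\log D_a$.
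\end{proof}

The following theorem is our main result.

\begin{theorem}[Pointwise Nonsingularity Implies Uniqueness]\label{th:main}
Let Assumptions~\ref{as:T} and~\ref{as:f} hold. Let $\beta$ be a margin, $a>0$, and $p\le1/4$. Suppose that
\begin{equation}\label{eq:hyp}
\Prob\big(\beta(J_u)\le a+w(J_u)^2/a\big)\le p\qquad\hbox{for almost every }u\in\R^m.
\end{equation}
Then, with probability at least $1-2p$, VI$(K,F)$ has exactly one solution, and the corresponding zero $u^*$ of $N$ satisfies $\beta(\nabla N(u^*))\ge a$. The expected number of solutions is at most $1+4p$.
\end{theorem}

\begin{proof}
Call a zero $u$ of $N$ good if $\beta(\nabla N(u))\ge a$, and bad otherwise. Let $n_g$ and $n_b$ be the numbers of good and bad zeros. Lemma~\ref{le:det} and \eqref{eq:hyp} give, for almost every $u$,
\[\E[|\det J_u|;\,\beta(J_u)<a]\le\E[D_a(J_u);\,\beta(J_u)<a]\le\frac p{1-p}\,\E[|\det J_u|;\,\beta(J_u)\ge a].\]
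Integrating against $\pi(u)$ and using Lemma~\ref{le:count}(c), we obtain $\E n_b\le\frac p{1-p}\E n_g<\infty$.

Good zeros have positive determinants, so Lemma~\ref{le:count}(b) gives $n_g\le1+n_b$. It follows that $\E n_b\le p/(1-2p)\le2p$. If $n_b=0$, all determinants are positive, and there is exactly one zero. In all cases, the number of zeros is at most $1+2n_b$.
\end{proof}

In particular, suppose that $w(J_u)\le w$ for all $u$, and take $a=w$. It then suffices that, for each fixed $u$, we have $\det J_u>0$ and $s_{\min}(J_u)>2w$ with probability at least $1-p$.

To verify \eqref{eq:hyp}, we use the following result.

\begin{theorem}[Theorem 2.10 of \cite{BBvH}]\label{th:free}
Let $X=X_0+\sum_kg_kX_k$, where the $X_k$ are self-adjoint complex $n\times n$ matrices and the $g_k$ are independent standard Gaussian variables. Let $X_{\rm free}=X_0\otimes1+\sum_kX_k\otimes\mathsf s_k$, where the $\mathsf s_k$ are free standard semicircular elements. With sums over $k\ge1$, set
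\[\sigma(X)^2=\Big\|\sum_kX_k^2\Big\|,\qquad v(X)^2=\sup_{\|Y\|_F\le1}\sum_k|\tr(X_kY)|^2.\]
For each $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within
\[C\big(\sqrt{\sigma(X)v(X)}\,(\log n)^{3/4}+v(X)\,t\big)\]
of the spectrum of $X_{\rm free}$. Here $C$ is a universal constant.
\end{theorem}

We say that covariance matrices $\Sigma_1,\dots,\Sigma_m$ are \emph{$(\varepsilon,v)$-weakly coupled} if
\begin{equation}\label{eq:wc}
\max_i\tr\Sigma_i\le(1-\varepsilon)^2,\qquad\sum_i\Sigma_i\preceq(1-\varepsilon)^2I,\qquad\max_i\|\Sigma_i\|\le v^2.
\end{equation}
For the row covariances of a matrix with independent entries, these conditions bound the row sums of the variances, their column sums, and the individual variances.

\begin{lemma}[Weak Coupling in Mean Square]\label{le:wc}
Let $\varepsilon\in(0,1)$ and $a=\varepsilon^3/128$. There is $\eta>0$, depending only on $\varepsilon$, with the following property. Let $B$ have independent centered Gaussian rows whose covariances $\Sigma_i$ are $(\varepsilon,v)$-weakly coupled, where $0<v\le\eta(\log m)^{-3/2}$. Let $M$ be a deterministic real matrix with
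\[\|M\|\le1-\varepsilon/2,\qquad\max_i\|Me_i\|\le\eta,\qquad\max_i\|\Sigma_i^{1/2}M\|_F\le\eta.\]
Then $J=I+M+B$ satisfies
\[\Prob\big(\mu(J)\le a+w(J)^2/a\big)\le e^{-\eta/v^2}\le1/4.\]
\end{lemma}

\begin{proof}
If $y_1,\dots,y_m\in\mathbb C^m$ have norm at most one, then for all $x\in\mathbb C^m$,
\[\sum_i|y_i^T\Sigma_ix|^2\le v^2\sum_ix^*\Sigma_ix\le v^2\|x\|^2.\]
Thus the matrix with rows $y_i^T\Sigma_i$ has norm at most $v$. By the independence of the rows of $B$, the matrices $\E[\langle B,G\rangle B]$ and $\E[BGB]$ have this form, with $y_i$ the $i$-th row and the $i$-th column of $G$, respectively. Hence
\begin{equation}\label{eq:w}
w(J)^2\le v,\qquad\|\E[BGB]\|\le v\|G\|.
\end{equation}

Write $B=\sum_kg_kA_k$. We realize $\mathsf s_k=\ell_k+\ell_k^*$ by the creation operators of the full Fock space, which satisfy $\ell_k^*\ell_j=\delta_{kj}$. Then $B_{\rm free}=P+Q$, where $P=\sum_kA_k\otimes\ell_k$ and $Q=\sum_kA_k\otimes\ell_k^*$ have norm at most one.

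Fix $z\in\mathbb C$ with $|z|\ge1$, and let $G=(zI+M)^{-1}$. We have $\|G\|\le2/\varepsilon$ and $zG=I-GM=I-MG$. For $\eta\le\varepsilon^2/4$, these identities give $\|Ge_i\|\le1+\varepsilon/2$ and $\|\Sigma_i^{1/2}G\|_F\le1-\varepsilon/2$. Consequently,
\begin{align*}
\|GP\|^2&=\|\E[B^TG^*GB]\|=\Big\|\sum_i\|Ge_i\|^2\Sigma_i\Big\|\le(1-\varepsilon/2)^2,\\
\|QG\|^2&=\|\E[BGG^*B^T]\|=\max_i\|\Sigma_i^{1/2}G\|_F^2\le(1-\varepsilon/2)^2.
\end{align*}
Since $QGP=\E[BGB]$, we have the factorization
\[(I+QG)(zI+M)(I+GP)=zI+M+B_{\rm free}+\E[BGB].\]
The left side has an inverse of norm at most $(2/\varepsilon)^3$, and the last term has norm at most $2v/\varepsilon$ by \eqref{eq:w}. For small $\eta$, the operator $zI+M+B_{\rm free}$ therefore has an inverse of norm at most $16/\varepsilon^3=1/(8a)$.

Apply Theorem~\ref{th:free} to $X=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ with $Y=zI+M+B$. Here $\sigma(X)\le1$ and $v(X)\le\sqrt2\,v$. Take $t=c'a/v$ with a small universal constant $c'$. For small $\eta$, we obtain $s_{\min}(zI+M+B)\ge7a$ except with probability $e^{-t^2}$. The choice $Y=B$ gives $\|B\|\le3$ with the same bound on the probability, and this covers all $|z|\ge5$. A union bound over an $a$-net of the annulus $1\le|z|\le5$ shows that
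\[\Prob(\mu(J)<6a)\le C'a^{-2}e^{-(c'a/v)^2}.\]
For small $\eta$, the right side is at most $e^{-\eta/v^2}\le1/4$, and $a+w(J)^2/a\le2a$.
\end{proof}

From now on, $a$ and $\eta$ are the constants of Lemma~\ref{le:wc}.

\begin{theorem}[Nonlinear Coupling]\label{th:nonlinear}
Let Assumptions~\ref{as:T} and~\ref{as:f} hold. Suppose that the components $f_1,\dots,f_m$ of $f$ are independent and centered, and that the variance of each $f_i(x)$ does not depend on $x\in\R^m$. Suppose that, at every $x\in K$, the covariances of $\nabla f_1(x),\dots,\nabla f_m(x)$ are $(\varepsilon,v)$-weakly coupled, with $0<v\le\eta(\log m)^{-3/2}$.

Then, with probability at least $1-2e^{-\eta/v^2}$, VI$(K,F)$ has exactly one solution and $\mu(\nabla N(u^*))\ge a$. The expected number of solutions is at most $1+4e^{-\eta/v^2}$.
\end{theorem}

\begin{proof}
Differentiating the variance gives $\E[f_i(x)\nabla f_i(x)]=0$, so $\nabla f(x)$ is independent of $f(x)$. Hence $J_u$ has the law of $I+\nabla f(T(u))\nabla T(u)$. Since $\|\nabla T(u)\|\le1$, replacing each $\Sigma_i$ by $\nabla T(u)^T\Sigma_i\nabla T(u)$ preserves \eqref{eq:wc}. Lemma~\ref{le:wc} with $M=0$ gives \eqref{eq:hyp} for $\beta=\mu$, and Theorem~\ref{th:main} applies.
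\end{proof}

\begin{remark}\label{re:example}
The isotropic case shows what can and cannot be improved. Let $K=\R^m$ and $\varphi(x)=x$, so that $N=F$. Let the components of $f_0$ be independent and centered, with covariance $\sigma^2\exp(-\|x-y\|^2/(2m))$. The entries of $\nabla f(x)$ are then independent with variance $\sigma^2/m$, so Theorem~\ref{th:nonlinear} applies for fixed $\sigma<1$ and large $m$.
\begin{itemize}
\item[(i)] By \eqref{eq:KR}, the expected number of solutions is $\E|\det(I+\nabla f(0))|$. This grows exponentially in $m$ for $\sigma>1$ \cite{FK}. Hence $1-\varepsilon$ in \eqref{eq:wc} cannot be replaced by any constant above $1$.
\item[(ii)] The bound on $v$ must tend to zero with $m$. In a fixed dimension $d$, the example has several solutions with positive probability, because $\E|\det|>\E\det=1$. A product of $m/d$ independent copies has $v=\sigma/\sqrt d$, and its probability of uniqueness tends to zero.
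\item[(iii)] The nonsingularity hypothesis of \cite{AN1} fails. By ergodicity, $\det\nabla F$ almost surely takes both signs. It therefore vanishes at infinitely many points, while $F$ has finitely many zeros.
\item[(iv)] For $1/\sqrt2<\sigma<1$, the probability that a Minty solution exists tends to zero. Indeed, let $\lambda(J)$ be the least eigenvalue of $(J+J^T)/2$. Then $\lambda(J_u)\to1-\sqrt2\sigma<0$ in probability. Theorem~\ref{th:main} with the margin $\min\{\mu,-\lambda\}$ shows that, with high probability, $\lambda(\nabla F)<0$ at the only solution. A Minty solution would be a solution with $\lambda(\nabla F)\ge0$.
\end{itemize}
\end{remark}

We turn to linear couplings, the usual model for network games. Their variance depends on $x$, so conditioning on $N(u)=0$ shifts the mean of the Jacobian, and \eqref{eq:hyp} can fail at some points. We will show that these points contribute little to \eqref{eq:KR}, using the following inequality.

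\begin{theorem}[Wills Functional Bound \cite{Vit}]\label{th:wills}
For a nonempty bounded set $\mathcal S\subset\R^s$ and a standard Gaussian vector $\zeta$,
\[\int\sup_{\psi\in\mathcal S}\gamma(y-\psi)\,dy=\E\sup_{\psi\in\mathcal S}e^{\langle\zeta,\psi\rangle-\|\psi\|^2/2}\le\exp\Big(\E\sup_{\psi\in\mathcal S}\langle\zeta,\psi\rangle\Big).\]
\end{theorem}

\begin{theorem}[Linear Coupling]\label{th:linear}
Let Assumption~\ref{as:T} hold, where $K\subseteq[-R,R]^m$ is a product of intervals and each $\varphi_i$ depends only on $x_i$. Let $f(x)=Ax+b$, where all the variables $A_{ij}\sim\mathcal N(0,S_{ij})$ and $b_i\sim\mathcal N(0,\theta^2)$ are independent, and $\theta>0$. Suppose that, for some $\varepsilon\in(0,1)$ and $v>0$,
\[\max_i\sum_jS_{ij}\le(1-\varepsilon)^2,\qquad\max_j\sum_iS_{ij}\le(1-\varepsilon)^2,\qquad\max_{i,j}S_{ij}\le v^2.\]
There is $c>0$, depending only on $\varepsilon$ and $R/\theta$, such that the following holds if $v\le c(\log m)^{-3/2}$. With probability at least $1-e^{-c/v}$, VI$(K,F)$ has exactly one solution and $\mu(\nabla N(u^*))\ge a$.
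\end{theorem}

\begin{proof}
After rescaling $x$ and $F$ by the same factor, and enlarging $R$ if necessary, we may assume that $\theta^2=2$ and $R\ge1$. The letter $C$ denotes constants that depend only on $\varepsilon$ and $R$. Write $b=b'+\xi$ with independent standard Gaussian vectors. Then Assumption~\ref{as:f} holds with $f_0(x)=Ax+b'$ and $\tau=1$. Let $Z$ be the expected number of zeros of $N$ with $\mu(\nabla N)<a$. By Lemma~\ref{le:count}(b), it suffices to prove that $Z\le e^{-c/v}$.

\emph{Step 1: conditioning.} The standard deviation of the $i$-th component of $f_0(x)$ is
\[r_i(x)=\Big(1+\sum_jS_{ij}x_j^2\Big)^{1/2}.\]
On $K$ we have $1\le r_i\le2R$, and
\begin{equation}\label{eq:r}
|r_i(x)-r_i(x')|^2\le\sum_jS_{ij}(x_j-x_j')^2,\qquad|\partial_jr_i|\le RS_{ij},\qquad\|\nabla r_i\|\le v.
\end{equation}
For fixed $x$, write $f_0(x)=g\odot r(x)$, so that $g$ is standard Gaussian. Since $\E[A_{ij}g_i]=\partial_jr_i(x)$, the matrix $A-\diag(g)\nabla r(x)$ is independent of $g$. Set $\rho=r\circ T$. The mapping $T$ acts coordinatewise, so $\nabla T$ is diagonal with entries in $[-1,1]$. Taking $x=T(u)$, we obtain
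\[\nabla N(u)=J(u,g):=I+\diag(g)\nabla\rho(u)+B_u.\]
Here $B_u$ is independent of $g$ and has independent centered Gaussian rows, with covariances $\Sigma_i\preceq\diag(S_{i1},\dots,S_{im})$. The law of $g$ is the same for every $u$. Hence \eqref{eq:KR} and Tonelli's theorem give $Z=\E Z(g)$, where
\[Z(g)=\int\gamma\big(u+g\odot\rho(u)\big)\,\E_B\big[|\det J(u,g)|;\ \mu(J(u,g))<a\big]\,du\]
and $\E_B$ is the expectation over $B_u$.

\emph{Step 2: removing the atypical coordinates of $g$.} For a number $\Lambda\in[1,v^{-1/2}]$ to be chosen later, consider the closed convex set
\[\mathcal G=\Big\{g\ \Big|\ \|g\|_\infty\le\Lambda,\ \ \max_j\Big(\sum_iS_{ij}g_i^2\Big)^{1/2}\le1-3\varepsilon/4\Big\}.\]
Fix $g\in\R^m$, let $\bar g$ be its projection on $\mathcal G$, and let $\Delta=\|g-\bar g\|$. Let $\mathcal I=\{i\mid|g_i-\bar g_i|>\varepsilon/4\}$ and $s=|\mathcal I|$. Write $g=h+\tilde h$, where $h$ vanishes on $\mathcal I$ and $\tilde h$ vanishes off $\mathcal I$. Then
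\begin{equation}\label{eq:h}
\|h\|_\infty\le2\Lambda,\qquad\max_j\sum_iS_{ij}h_i^2\le(1-\varepsilon/2)^2,\qquad\sqrt s\le4\Delta/\varepsilon,\qquad\|\tilde h\|\le\Lambda\sqrt s+\Delta\le C\Lambda\Delta.
\end{equation}
By \eqref{eq:r} and \eqref{eq:h}, the mapping $h\odot\rho$ is Lipschitz with constant $1-\varepsilon/2$. Thus $u\mapsto y=u+h\odot\rho(u)$ is a bijection of $\R^m$, and its inverse $U$ is Lipschitz with constant $2/\varepsilon$. Its Jacobian determinant is $\det(I+M)>0$, where $M=\diag(h)\nabla\rho(u)$.

\emph{Step 3: the determinant.} By \eqref{eq:r} and \eqref{eq:h}, we have $\|M\|\le1-\varepsilon/2$, the columns of $M$ have norm at most $Rv$, and its rows have norm at most $2\Lambda v\le2\sqrt v$. The last bound also gives $\|\Sigma_i^{1/2}M\|_F\le2\sqrt v$. For small $c$, Lemma~\ref{le:wc} therefore applies to $J'=J(u,h)=I+M+B_u$. With $p=e^{-\eta/v^2}\le1/4$, Lemma~\ref{le:det} gives
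\[\E_B[D_a(J');\ \mu(J')<a]\le p\,\E_BD_a(J').\]
The determinant is linear in each row, and the rows are independent. Hence
\begin{equation}\label{eq:mean}
\det(I+M)=\E_B\det J'\ge(1-2p)\,\E_BD_a(J')\ge\tfrac12\,\E_BD_a(J').
\end{equation}
If $g\in\mathcal G$, then $h=g$, and the change of variables from Step 2 yields
\begin{equation}\label{eq:typ}
Z(g)\le2p\int\gamma(y)\,dy=2p.
\end{equation}
For general $g$, we have $\|J(u,g)-J'\|_*\le v\sum_i|\tilde h_i|\le Cv\Lambda\Delta^2$. Relations \eqref{eq:nuc} and \eqref{eq:mean}, with the same change of variables, give
\begin{equation}\label{eq:atyp}
Z(g)\le2e^{Cv\Lambda\Delta^2}\int\gamma\big(y+\tilde h\odot\rho(U(y))\big)\,dy.
\end{equation}

\emph{Step 4: the remaining integral.} If $s=0$, the integral in \eqref{eq:atyp} equals $1$. Otherwise, fix the coordinates of $y$ outside $\mathcal I$. They are not shifted, so their Gaussian factor integrates to one, and it suffices to bound the integral over $y_{\mathcal I}\in\R^s$ uniformly in them. Let $\varrho=4R\|\tilde h\|+6\sqrt s\le C\Lambda\Delta$, and let $\zeta$ be standard Gaussian in $\R^s$.

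The shift $\tilde h\odot\rho$ has norm at most $\varrho/2$. Therefore, the region $\|y_{\mathcal I}\|>\varrho$ contributes at most
\[\int_{\|y_{\mathcal I}\|>\varrho}\gamma(y_{\mathcal I}/2)\,dy_{\mathcal I}\le2^s\,\Prob(\|\zeta\|>3\sqrt s)\le2^se^{-2s}\le1.\]
On the region $\|y_{\mathcal I}\|\le\varrho$, the point $x=T(U(y))$ ranges over a set $\mathcal X\subseteq[-R,R]^m$ that lies within distance $2\varrho/\varepsilon$ of one of its points $x^\circ$. By Theorem~\ref{th:wills}, this region contributes at most $e^\omega$, where
\[\omega=\E\sup_{x\in\mathcal X}\sum_{i\in\mathcal I}\zeta_i\tilde h_ir_i(x).\]
Since $r_i\ge1$, we have $|r_i(x)-r_i(x')|\le\frac12|\sum_jS_{ij}(x_j^2-(x_j')^2)|$. The Sudakov--Fernique and Cauchy--Schwarz inequalities give
\begin{align*}
\omega&\le\frac12\,\E\sup_{x\in\mathcal X}\sum_j\big(x_j^2-(x_j^\circ)^2\big)\sum_{i\in\mathcal I}\zeta_i\tilde h_iS_{ij}\\
&\le\frac{2R\varrho}\varepsilon\Big(\sum_{i,j}\tilde h_i^2S_{ij}^2\Big)^{1/2}\le\frac{2R\varrho}\varepsilon\,v\|\tilde h\|\le Cv\Lambda^2\Delta^2.
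\end{align*}
Together with \eqref{eq:atyp}, this shows that $Z(g)\le4\exp(C_1v\Lambda^2\Delta^2)$, where $C_1\ge1$ depends only on $\varepsilon$ and $R$.

\emph{Step 5: averaging over $g$.} Choose $\Lambda^2=1/(8C_1v)$, which is admissible for small $c$. Each function $(\sum_iS_{ij}g_i^2)^{1/2}$ is $v$-Lipschitz and has mean at most $1-\varepsilon$. For small $c$, Gaussian concentration gives
\[\Prob(g\notin\mathcal G)\le2me^{-\Lambda^2/2}+me^{-\varepsilon^2/(32v^2)}\le e^{-\Lambda^2/4}\le1/2.\]
Thus $\Delta$ is a $1$-Lipschitz function of $g$ with median zero. Hence $\Prob(\Delta>t)\le e^{-t^2/2}$ and $\E e^{\Delta^2/4}\le2$. By \eqref{eq:typ} and the Cauchy--Schwarz inequality,
\[Z\le2p+4\,\E[e^{\Delta^2/8};\ g\notin\mathcal G]\le2e^{-\eta/v^2}+4\sqrt2\,e^{-1/(64C_1v)}\le e^{-c/v}\]
when $c$ is small enough.
\end{proof}

\begin{corollary}[Network Games]\label{co:game}
Fix $\sigma\in(0,1)$ and $R,\theta>0$. There are constants $c,C>0$ for which the following holds. Consider any directed graph on $m$ players, without loops, whose in-degrees and out-degrees are at most $d$, where $d\ge C\log^3m$. Player $i$ chooses $x_i$ in a nonempty closed interval $K_i\subseteq[-R,R]$ to minimize
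\[\phi_i(x_i)+x_i\Big(b_i+\sum_{j:\,j\to i}A_{ij}x_j\Big).\]
Here $\phi_i$ is deterministic, continuously differentiable, and strongly convex with constant $1$, and the variables $A_{ij}\sim\mathcal N(0,\sigma^2/d)$ and $b_i\sim\mathcal N(0,\theta^2)$ are independent. Then the game has exactly one pure Nash equilibrium with probability at least $1-e^{-c\sqrt d}$.
\end{corollary}

\begin{proof}
Each cost is convex in the player's own action. The equilibria are therefore the solutions of the VI with $\varphi_i=\phi_i'$ and $f(x)=Ax+b$. Apply Theorem~\ref{th:linear} with $\varepsilon=1-\sigma$ and $v=d^{-1/2}$.
\end{proof}

\section{Extra-Gradient Method}\label{sec:alg}

The convergence analysis in \cite{AN1} needs a Minty solution, which may not exist here by Remark~\ref{re:example}(iv). We use the stability margin in its place, and increase the coupling gradually. For $t\in[0,1]$, let
\[N_t(u)=u-u^0+t\,\psi(u),\]
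where $(u^0,\psi)=(0,f\circ T)$ in the setting of Theorem~\ref{th:nonlinear}, and $(u^0,\psi)=(-b,AT)$ in the setting of Theorem~\ref{th:linear}. In both cases $N_1=N$. Given a stepsize $\alpha$ and positive integers $n$ and $l$, the method starts at $u^0$ and performs the updates
\begin{equation}\label{eq:alg}
y^k=u^k-\alpha N_{t_k}(u^k),\qquad u^{k+1}=u^k-\alpha N_{t_k}(y^k),\qquad t_k=\min\Big\{1,\frac{1+\lfloor k/l\rfloor}n\Big\}.
\end{equation}
For a deterministic number $L\ge1$, let $\mathcal E_L$ be the following event: on the closed ball of radius $L+1$ around $u^0$, the mapping $\psi$ is differentiable, $\|\psi\|\le L$, $\|\nabla\psi\|\le L$, and $\nabla\psi$ is $L$-Lipschitz.

\begin{theorem}\label{th:alg}
Let the hypotheses of Theorem~\ref{th:nonlinear} or Theorem~\ref{th:linear} hold, and let $\delta$ be the bound on the failure probability in that theorem. Let $0<\alpha\le1/2$ and $q=1-\alpha a/8$. Choose $n=\lceil128L^4/(\alpha a^4)\rceil$ and an integer $l$ with $q^l\le a/4$. Then, with probability at least $\Prob(\mathcal E_L)-n\delta$, VI$(K,F)$ has a unique solution $x^*$, and the iterates of \eqref{eq:alg} satisfy
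\[\|T(u^k)-x^*\|\le q^{\,k-nl}\qquad\hbox{for all }k\ge nl.\]
\end{theorem}

\begin{proof}
For $t\in(0,1]$, the mapping $N_t$ is the normal mapping for the coupling $tf$ or $tAx+b$, respectively. These couplings satisfy the same hypotheses. Hence, except with probability $n\delta$, each $N_t$ with $t\in\{0,1/n,\dots,1\}$ has a unique zero $u_t$, with stability margin at least $a$. The case $t=0$ is trivial. We work on the intersection of this event with $\mathcal E_L$. Brouwer's theorem applied to $u^0-t\psi$ shows that $\|u_t-u^0\|\le L$.

Fix such a $t$, and write $J=\nabla N_t(u_t)=I+B$. We have $s_{\min}(zI+B)\ge a/2$ for $|z|\ge1-a/2$, so Cauchy's integral formula gives $\|B^j\|\le(2/a)(1-a/2)^j$. The norm $|y|=\sup_{j\ge0}(1-a/2)^{-j}\|B^jy\|$ therefore satisfies
\[\|y\|\le|y|\le(2/a)\|y\|,\qquad|By|\le(1-a/2)|y|.\]
Let $E_t$ denote one extra-gradient step for $N_t$. Its Jacobian at $u_t$ is
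\[I-\alpha J+\alpha^2J^2=(1-\alpha+\alpha^2)I-(\alpha-2\alpha^2)B+\alpha^2B^2,\]
which has norm at most $1-\alpha a/4$ with respect to $|\cdot|$. For $\|u-u_t\|\le1/L$, the intermediate point lies within $L\|u-u_t\|$ of $u_t$. Hence $E_t(u)$ differs from its linearization at $u_t$ by at most $L^3\|u-u_t\|^2$. It follows that $|E_t(u)-u_t|\le q|u-u_t|$ whenever $|u-u_t|\le\alpha a^2/(16L^3)$. With $r=\alpha a^3/(32L^3)$, we conclude that
\begin{equation}\label{eq:basin}
\|u-u_t\|\le r\quad\Longrightarrow\quad\|E_t^j(u)-u_t\|\le(2/a)\,q^jr\quad\hbox{for all }j\ge0.
\end{equation}

Now let $t'=t+1/n\le1$. For $\|u-u_t\|\le r/2$, the choice of $n$ gives
\[\|u-J^{-1}N_{t'}(u)-u_t\|\le\frac1a\Big(\frac{Lr^2}8+\frac Ln\Big)\le\frac r2.\]
By Brouwer's theorem, $N_{t'}$ has a zero in this ball. By uniqueness, $\|u_{t'}-u_t\|\le r/2$. Thus a point within $r/2$ of $u_t$ is within $r$ of $u_{t'}$, and by \eqref{eq:basin}, $l$ steps bring it within $r/2$ of $u_{t'}$. Induction gives $\|u^{nl}-u_1\|\le r/2$. The claim follows from \eqref{eq:basin} with $t=1$, since $2r/a\le1$, $x^*=T(u_1)$, and $T$ is nonexpansive.
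\end{proof}

\begin{remark}
If $L$ is polynomial in $m$, then $n\delta\to0$, and the linear convergence sets in after polynomially many steps. Standard bounds on Gaussian suprema show that such an $L$ suffices in Remark~\ref{re:example}.

With constraints, $T$ is usually not differentiable. However, our estimates on the zeros of $N$ only use that $T$ is a deterministic nonexpansive mapping into $K$, acting coordinatewise in Theorem~\ref{th:linear}. Mollification preserves these properties, so the method can be run with a mollification $\tilde T$ in place of $T$. Its limit $u$ then gives an approximate solution: $T(u)$ solves VI$(K,F-e)$ exactly, where $e=f(T(u))-f(\tilde T(u))$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{as:T} and~\ref{as:f}, a nonsingularity estimate at each fixed point implies that a VI has a unique solution with high probability, with no loss in the dimension. For the two models with independent couplings, this gives the weak coupling range $\sigma<1$ on every network of degree at least $C\log^3m$. When the normal mapping is smooth, it also gives a convergent extra-gradient method without a Minty solution.

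Several questions remain open. Our proofs use the Gaussian law, and Theorem~\ref{th:linear} needs bounded actions. Theorem~\ref{th:main} is effective when $w(J_u)$ is small, which is not the case for isotropic gradient fields. The degree must grow with $m$ in Theorem~\ref{th:nonlinear}, but we do not know whether $\log^3m$ can be lowered to $\log m$. Finally, we have not shown that the extra-gradient method converges without continuation.

\end{document}
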